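\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FM}{\mathbf{M}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\FE}{\mathbf{E}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\BL}{\mathbb{L}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Almost Idempotent Couplings in LQG Graphon Mean Field Games:\\
A Dimension-Free Inverse Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the networks on which a linear quadratic Gaussian graphon mean field game behaves like a classical mean field game. Gao, Caines and Huang showed that, for an idempotent coupling $\FM$ and zero tracking offset, a node needs no network information beyond its own initial mean field. We prove a quantitative converse.

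First, every nonnegative graphon with $\|\FM^2-\FM\|_{\op}=\delta$ is within $51\sqrt\delta$, in operator norm, of a disjoint union of rank-one communities, whatever their number and sizes. The exponent is optimal. Second, let $\Delta$ be the distance from $\FM$ to such unions and let $\|\FM\|_{\op}\le1$. Under a solvability and a nondegeneracy condition, the worst-case node-averaged Nash gap of the network-free strategies lies between constant multiples of $\Delta^4$ and $\Delta^2$. The same bounds hold for the excess social cost of the equilibrium in pure tracking games with a nonzero feedback gain. Both exponents are attained.

The results rest on a theorem about graphon invariant subspaces. If the top $k$ eigenvalues of a nonnegative graphon are $1000$ times closer to the top of the spectrum than all the others, then their eigenspace is close to the span of $k$ nonnegative functions with disjoint supports, with constants independent of $k$.
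\end{abstract}

\section{Introduction}
Classical mean field game theory \cite{HCM,LL} lets all agents respond to one population average. Graphon mean field game (GMFG) theory \cite{CH} gives each node of a large network its own average. The linear quadratic Gaussian (LQG) case has been solved in \cite{GCH,GFC,ACL} and extended to common noise \cite{XGHG}, policy optimization \cite{PZ} and risk-sensitive costs \cite{ChH}. In these works the equilibrium generally depends on the whole graphon. On some dense graphs the classical theory is known to remain valid \cite{Del,LS}.

An algebraic condition with the same effect is given by Gao, Caines and Huang in the appendix ``Idempotent Couplings'' of \cite{GCH}. If $\FM^2=\FM$, each node obtains its exact equilibrium strategy by solving the classical mean field equations from its own initial mean field. This paper asks the inverse question. \emph{If these network-free strategies are nearly in equilibrium, what must the network look like?}

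The game reduces to the defect $\|\FM^2-\FM\|_{\op}$ by a spectral computation. The difficulty is to pass from a small defect to the structure of the network. A symmetric nonnegative matrix which is exactly idempotent is a direct sum of rank-one blocks and a zero block \cite{Doob,Flor}. An approximate version has to be uniform in the number $k$ of blocks if it is to apply to large networks, in which $k$ may grow with the number of nodes.

The closest results known to us depend on $k$. Davies \cite{Dav} approximates a well separated spectral subspace of a symmetric Markov semigroup by indicator functions, with errors that grow with its dimension. For a graph with normalized Laplacian eigenvalues $\mu_1\le\mu_2\le\cdots$, Lee, Oveis Gharan and Trevisan \cite{LOT} construct $k$ disjointly supported functions with Rayleigh quotients $O(k^6)\mu_k$, and show that some loss in $k$ is unavoidable in general. When $\mu_{(1+s)k}/\mu_k$ is at least of order $\log^2k$, they obtain $(1-O(s))k$ sets of conductance $O_s(\sqrt{\mu_k})$. Kwok et al.\ \cite{KLLOT} obtain $k$ sets of conductance $\mathrm{poly}(k)\mu_k/\sqrt{\mu_{k+1}}$. The structure theorems for spectral clustering in \cite{PSZ,MS} assume that a good partition exists. Kitaev \cite{Kit} proves a dimension-free theorem for almost idempotent quantum channels. It uses the completely bounded norm, and it yields an approximate factorization rather than a nearby positive idempotent.

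Our construction adds one community at a time and reduces the error after each addition, a scheme borrowed from \cite{Kit}. Both steps use one lemma, which turns an estimate valid for every weighting of the communities into an estimate for each community. Dor \cite{Dor} makes a similar passage by convex duality. Our constraints are not convex, and we use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma instead.

The contributions of the paper are the following:
\begin{itemize}
\item a description, with constants independent of $k$, of the top invariant subspace of a nonnegative graphon whose relative spectral gap is at least $1000$ (Theorem~\ref{thm:gap}); under this gap it also removes the factor $\mathrm{poly}(k)$ from the bound of \cite{KLLOT} (Corollary~\ref{cor:graph});
\item the dimension-free stability of nonnegative symmetric idempotent couplings, with the optimal exponent (Theorem~\ref{thm:idem});
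\item two inverse theorems for nondegenerate games with zero offset on nonnegative graphons of norm at most one. The network is nearly a union of isolated communities if and only if the network-free strategies are nearly in equilibrium (Theorem~\ref{thm:nash}). For pure tracking games this is also equivalent to near efficiency of the equilibrium (Theorem~\ref{thm:social}).
\end{itemize}

\emph{Notation:}
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$ or $(L^2[0,1])^n$ unless another Hilbert space is specified. $\|\cdot\|_{\op}$ is the operator norm, $\sigma(\cdot)$ the spectrum and $\BI$ the identity operator. We write $|a|$ for the Euclidean norm of a vector, $|P|$ for the measure of a set, $\one_P$ for its indicator and $\one$ for the constant function $1$. Let $y_+=\max(y,0)$ and $\|x\|_Q^2=x^\top Qx$. Relations between functions of the node label hold almost everywhere.

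\section{Preliminaries}
\subsection{Graphons, Idempotent Couplings and Communities}
A \emph{graphon} is a bounded symmetric measurable function $\FM:[0,1]^2\to\BR$. It is identified with the compact self-adjoint operator $(\FM f)(\alpha)=\int\FM(\alpha,\beta)f(\beta)d\beta$, and $\FM^2$ is the square of this operator. We call $\FM$ \emph{nonnegative} if its values are nonnegative, and \emph{regular} if in addition $\FM\one=\one$. A regular graphon has operator norm $1$ by the Schur test.

\begin{definition}[Community Graphon]
Functions $f_1,\dots,f_k$ form a \emph{separated family} if they are bounded, nonnegative and of unit norm, and $f_if_j=0$ for $i\ne j$. The associated \emph{community graphon} is
\[
\FF(\alpha,\beta)=\sum_{i=1}^kf_i(\alpha)f_i(\beta).
\]
The set of all community graphons, with $k\ge0$ arbitrary, is denoted by $\mathcal C$.
\end{definition}

The operator $\FF$ is the orthogonal projection onto the span of the $f_i$. For a collection $\mathcal P=\{P_1,\dots,P_k\}$ of disjoint sets of positive measure, $\FF_{\mathcal P}$ denotes the community graphon with $f_i=|P_i|^{-1/2}\one_{P_i}$. Under $\FF_{\mathcal P}$ each $P_i$ is an isolated classical mean field population. A community graphon of rank $k$ has supremum at least $k$, so no estimate below is allowed to depend on $\sup\FM$. We shall compare
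\[
\delta(\FM)\triangleq\|\FM^2-\FM\|_{\op}
\qquad\text{and}\qquad
\Delta(\FM)\triangleq\inf_{\FF\in\mathcal C}\|\FM-\FF\|_{\op}.
\]

Two orthogonal projections $\FE,\FF$ of equal finite rank satisfy
\begin{equation}\label{eq:angle}
\|\FE-\FF\|_{\op}=\|(\BI-\FE)\FF\|_{\op},
\end{equation}
since both sides equal the sine of the largest principal angle between their ranges.

\subsection{The Limit LQG-GMFG Problem}
We use the limit model of \cite{GCH} with zero tracking offset, as in its result on idempotent couplings. A generic agent at node $\alpha\in[0,1]$ has dynamics and cost
\begin{align*}
dx_\alpha&=(Ax_\alpha+Bu_\alpha+Dz_\alpha)dt+\Sigma\,dw_\alpha,\\
J_\alpha&=\mathbb E\Big[\int_0^T\big(\|x_\alpha-Hz_\alpha\|_Q^2+\|u_\alpha\|_R^2\big)dt+\|x_\alpha(T)-Hz_\alpha(T)\|_{Q_T}^2\Big].
\end{align*}
The mean field is $z(t)=\FM\bar x(t)$, where $\bar x_\alpha=\mathbb Ex_\alpha$. The $n\times n$ matrices $A,B,D$ may depend continuously on time, $Q,Q_T\ge0$ and $R>0$. These matrices, together with $H$ and $T$, are the \emph{nodal parameters}. They act on the state and $\FM$ acts on the label, so the two actions commute. The initial states are independent of the noises and satisfy $\int\mathbb E|x_\alpha(0)|^2d\alpha<\infty$. Controls are square integrable and adapted to the agent's initial state and noise.

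Let $S=BR^{-1}B^\top$, and let $\Pi$ solve
\[
-\dot\Pi=A^\top\Pi+\Pi A-\Pi S\Pi+Q,\qquad\Pi(T)=Q_T.
\]
Set $A_c=A-S\Pi$ and $K=QH-\Pi D$. For a given mean field $z$ define\footnote{The terminal condition is printed in \cite{GCH} with the opposite sign. The sign used here is the one for which \eqref{eq:square} holds.}
\begin{equation}\label{eq:s}
\dot s=-A_c^\top s+Kz,\qquad s(T)=-Q_THz(T).
\end{equation}
Completion of squares gives
\begin{equation}\label{eq:square}
J_\alpha(u_\alpha)-\min J_\alpha=\mathbb E\int_0^T\|u_\alpha+R^{-1}B^\top(\Pi x_\alpha+s_\alpha)\|_R^2\,dt.
\end{equation}
If all agents use $u_\alpha=-R^{-1}B^\top(\Pi x_\alpha+s_\alpha)$ for some deterministic process $s$, they generate the mean field
\begin{equation}\label{eq:z}
\dot z=(A_c+D\FM)z-S\FM s,\qquad z(0)=\FM\bar x(0).
\end{equation}
Equilibria correspond to the solution pairs of \eqref{eq:s} and \eqref{eq:z}.

\section{Graphon Invariant Subspaces with a Spectral Gap}\label{sec:gap}
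In this section $[0,1]$ may be replaced by any probability space, except in part (ii) of Proposition~\ref{prop:regular}.

\subsection{Approximation by Separated Families}
Let $\FM$ be nonnegative and let $\rho\ge\|\FM\|_{\op}$. Define the operator $\BL=\rho\BI-\FM$ and the \emph{energy} $\En(f)=\langle f,\BL f\rangle\ge0$. We make the following assumption.
\begin{description}
\item[\bf(G)] $\sigma(\BL)\subset[0,\varepsilon]\cup[\gamma,\infty)$, where $0\le\varepsilon<\rho$, $\gamma>0$ and $\theta\triangleq\varepsilon/\gamma\le10^{-3}$.
\end{description}
Let $\mathcal S$ be the spectral subspace of $\BL$ for $[0,\varepsilon]$, and let $\FE$ be the orthogonal projection onto it. The space $\mathcal S$ is spanned by eigenfunctions of $\FM$ with eigenvalues at least $\rho-\varepsilon>0$. Hence it has a finite dimension $k$ and consists of bounded functions. Define
\[
b(\theta)=\frac{2(1+22\theta)}{1-42\,\theta\log(1/\theta)},\qquad b(0)=2.
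\]
This function is continuous and increasing on $[0,10^{-3}]$, and $b(10^{-3})<2.9$.

\begin{theorem}[Communities from a Spectral Gap]\label{thm:gap}
If $\FM$ is nonnegative and \textup{(G)} holds, then there is a separated family $f_1,\dots,f_k$, with community graphon $\FF$, such that
\[
\En(f_i)\le b(\theta)\,\varepsilon\le3\varepsilon\quad(1\le i\le k),
\qquad
\|\FE-\FF\|_{\op}\le\sqrt{6\theta}.
\]
\end{theorem}

The limiting factor $b(0)=2$ is optimal (Proposition~\ref{prop:two}). The proof needs two lemmas, the first of which is the usual ground state transformation.

\begin{lemma}[Energy of a Composition]\label{lem:energy}
Let $\Psi$ be a positively homogeneous $\Lambda$-Lipschitz map from a closed convex cone in $\BR^m$ to $\BR^m$. If $g=(g_1,\dots,g_m)$ is bounded and takes values in the cone, then
\[
\sum_i\En(\Psi_i(g))\le\Lambda^2\sum_i\En(g_i).
\]
\end{lemma}
\begin{proof}
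Fix $\rho'>\rho$ and let $h=\sum_{j\ge0}(\FM/\rho')^j\one$. Then $h\ge1$ and $\FM h=\rho'(h-\one)$. In particular $h$ is bounded. For $f=h\varphi$, expanding the square gives
\[
\rho'\|f\|^2-\langle f,\FM f\rangle
=\frac12\iint\FM(\alpha,\beta)h(\alpha)h(\beta)\big(\varphi(\alpha)-\varphi(\beta)\big)^2d\alpha\,d\beta+\rho'\int h\varphi^2.
\]
By homogeneity, $\Psi(g)/h=\Psi(g/h)$ and $\Psi(0)=0$. Sum the identity over the components of $\Psi(g)$, apply the Lipschitz bound in both integrals, and let $\rho'\downarrow\rho$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $g_1,\dots,g_m$ be bounded nonnegative functions with $\En(g_i)\le e$. Assume that, for some $\nu>0$,
\begin{equation}\label{eq:overlap}
2\sum_ia_i^2\|g_i\|^2-\Big\|\sum_ia_ig_i\Big\|^2\ge\nu|a|^2\qquad\text{for all }a\in[0,\infty)^m.
\end{equation}
Then for every $b>2/\nu$ there is a separated family $f_1,\dots,f_m$ with $\En(f_i)\le be$ for all $i$.
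\end{lemma}
\begin{proof}
On $[0,\infty)^m$ define
\[
\Psi_i(y)=\Big(y_i-\max_{j\ne i}y_j\Big)_+,
\]
where an empty maximum is $0$. At most one component of $\Psi(y)$ is nonzero. The map $\Psi$ is continuous, positively homogeneous and piecewise linear. For $m\ge2$ each linear piece has a single nonzero component, of the form $y_i-y_j$. Hence $\Psi$ is $\sqrt2$-Lipschitz.

If $m\ge2$ and $y_1\ge\dots\ge y_m\ge0$, then
\begin{equation}\label{eq:mass}
2|y|^2-\Big(\sum_iy_i\Big)^2=(y_1-y_2)^2+\sum_{j\ge3}y_j\Big(y_j-2\sum_{i<j}y_i\Big)\le|\Psi(y)|^2.
\end{equation}
By symmetry the resulting inequality holds for every ordering, and it is trivial for $m=1$.

For $a$ in the simplex $\mathcal A=\{a\ge0:\sum_ia_i=1\}$, let $f_i^a=\Psi_i(a_1g_1,\dots,a_mg_m)$. These functions are bounded and nonnegative, have disjoint supports, and depend continuously on $a$ in $L^2$. By \eqref{eq:overlap}, \eqref{eq:mass} and Lemma~\ref{lem:energy},
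\begin{equation}\label{eq:sums}
\sum_i\|f_i^a\|^2\ge\nu|a|^2,\qquad\sum_i\En(f_i^a)\le2e|a|^2.
\end{equation}
Define the continuous functions
\[
\psi_i(a)=b\|f_i^a\|^2-\En(f_i^a)/e.
\]
If $e=0$, all the energies vanish by \eqref{eq:sums}, and the last term is omitted. In both cases $\sum_i\psi_i(a)>0$ on $\mathcal A$. Moreover $a_i=0$ implies $f_i^a=0$ and hence $\psi_i(a)=0$. So $\max_j\psi_j(a)$ is positive and is attained at an index $i$ with $a_i>0$.

The KKM lemma \cite{KKM} states that closed sets $C_1,\dots,C_m\subset\mathcal A$ have a common point if each $a\in\mathcal A$ lies in some $C_i$ with $a_i>0$. Apply it to $C_i=\{a:\psi_i(a)=\max_j\psi_j(a)\}$. At a common point, $\psi_i(a)>0$ for every $i$. Thus every $f_i^a$ is nonzero and satisfies $\En(f_i^a)\le be\|f_i^a\|^2$. Normalizing these functions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
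We show by induction on $m\le k$ that there is a separated family of size $m$ with energies at most $b(\theta)\varepsilon$. The case $m=0$ is trivial. Let $f_1,\dots,f_m$ be such a family with $m<k$, and let $\FF_m$ be its community graphon.

\emph{Step 1 (Enlargement).}
Since $m<\dim\mathcal S$, there is a unit vector $v\in\mathcal S$ with $\FF_mv=0$. After a change of sign, $\|v_+\|^2\ge1/2$. The identity $2v_+=v+|v|$ gives
\[
\|\FF_mv_+\|=\tfrac12\big\|\FF_m|v|\big\|\le\tfrac12.
\]
Lemma~\ref{lem:energy} gives $\En(v_+)\le\En(v)\le\varepsilon$. Hence $f_{m+1}=v_+/\|v_+\|$ satisfies $\En(f_{m+1})\le2\varepsilon$ and $\|\FF_mf_{m+1}\|\le1/\sqrt2$. For $a=(a',a_{m+1})\ge0$ it follows that
\[
\Big\|\sum_{i\le m+1}a_if_i\Big\|^2\le|a|^2+\sqrt2\,|a'|\,a_{m+1}\le\Big(1+\frac1{\sqrt2}\Big)|a|^2.
\]
Lemma~\ref{lem:sep} therefore applies with $e=3\varepsilon$, $\nu=1-1/\sqrt2$ and $b=7$. It yields a separated family $\tilde f_1,\dots,\tilde f_{m+1}$ with energies at most $21\varepsilon$. If $\varepsilon=0$, the induction step is complete.

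\emph{Step 2 (Error reduction).}
Suppose $\varepsilon>0$. Set $t=\log(1/\theta)/(2\gamma)$ and
\[
g_i=\exp(-t\BL)\tilde f_i=\exp(-t\rho)\exp(t\FM)\tilde f_i.
\]
The power series shows that $g_i$ is bounded and nonnegative. Let $\omega_i$ be the spectral measure of $\BL$ at $\tilde f_i$. It is a probability measure on $[0,\varepsilon]\cup[\gamma,\infty)$ with mean at most $21\varepsilon$. Therefore
\begin{align*}
\En(g_i)&=\int\mu\exp(-2t\mu)\,\omega_i(d\mu)\le\varepsilon+21\varepsilon\exp(-2t\gamma)=(1+21\theta)\varepsilon,\\
\|g_i\|^2&\ge\int(1-2t\mu)\,\omega_i(d\mu)\ge1-21\,\theta\log(1/\theta).
\end{align*}
The $\tilde f_i$ are orthonormal and $\exp(-t\BL)$ is a contraction, so $\|\sum_ia_ig_i\|\le|a|$. Thus \eqref{eq:overlap} holds with $\nu=1-42\,\theta\log(1/\theta)>0$. Apply Lemma~\ref{lem:sep} with $e=(1+21\theta)\varepsilon$ and $b=b(\theta)/(1+21\theta)>2/\nu$. This gives a separated family of size $m+1$ with energies at most $b(\theta)\varepsilon$, and closes the induction.

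\emph{Step 3 (The span).}
Let $f_1,\dots,f_k$ be the final family and let $f=\sum_ia_if_i$ with $a\in\BR^k$. Then $|f|=\sum_i|a_i|f_i$. Since $\langle f_i,\FM f_j\rangle\ge0$,
\[
\En(f)+\En(|f|)=2\sum_ia_i^2\En(f_i)-\sum_{i\ne j}(a_ia_j+|a_ia_j|)\langle f_i,\FM f_j\rangle\le6\varepsilon\|f\|^2.
\]
Hence $\gamma\|(\BI-\FE)f\|^2\le\En(f)\le6\varepsilon\|f\|^2$. Both $\FE$ and $\FF$ have rank $k$, so \eqref{eq:angle} gives $\|\FE-\FF\|_{\op}\le\sqrt{6\theta}$.
\end{proof}

\begin{remark}
Step 1 alone would multiply the energy bound by $7$ at each stage. The gap lets Step 2 restore the bound to a level which does not depend on the stage. This is why $k$ does not appear in the result.
\end{remark}

\subsection{Regular Graphons and Finite Graphs}
If $\FM$ is regular and $\rho=1$, then
\begin{equation}\label{eq:dirichlet}
\En(f)=\frac12\iint\FM(\alpha,\beta)\big(f(\alpha)-f(\beta)\big)^2d\alpha\,d\beta.
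\end{equation}
The \emph{conductance} of a set $U$ of positive measure is $\phi(U)=|U|^{-1}\iint_{U\times U^c}\FM$.

\begin{proposition}[Communities as Sets]\label{prop:regular}
Let $\FM$ be regular, and let \textup{(G)} hold with $\rho=1$ and $\gamma\le2$.
\begin{enumerate}
\item[(i)] There are $k$ disjoint sets of positive measure, each of conductance at most $26\,\varepsilon/\sqrt\gamma$.
\item[(ii)] There is a partition $\mathcal P$ of $[0,1]$ into $k$ sets such that $\|\FE-\FF_{\mathcal P}\|_{\op}\le9\sqrt\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $f_1,\dots,f_k$ and $\FF$ from Theorem~\ref{thm:gap}. For $\tau,y\ge0$ let $\varphi_\tau(y)=\min(y,\tau-y)$. This function is $1$-Lipschitz, vanishes at $0$, and satisfies $|\varphi_\tau(y)|=\operatorname{dist}(y,\{0,\tau\})$.

The continuous map $\tau\mapsto\langle\varphi_\tau(f_i),f_i\rangle$ equals $-1$ at $\tau=0$ and $1$ for large $\tau$. Let $\tau_i>0$ be a zero and set $g_i=\varphi_{\tau_i}(f_i)$. This function vanishes where $f_i$ does, so $\FF g_i=0$. Hence $\|\FE g_i\|^2\le6\theta\|g_i\|^2$, and \eqref{eq:dirichlet} gives
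\[
\gamma(1-6\theta)\|g_i\|^2\le\En(g_i)\le\En(f_i)\le3\varepsilon.
\]
Consequently
\begin{equation}\label{eq:twolevel}
\|g_i\|^2\le3.02\,\theta.
\end{equation}

(i) We use the rounding argument of \cite{KLLOT}. Fix $i$ and drop the index. Let $\Theta(y)=\int_0^y|\varphi_\tau|$. On $[0,\tau/2]$, $[\tau/2,\tau]$ and $[\tau,\infty)$ this function equals, respectively,
\[
\frac{y^2}2,\qquad\frac{\tau^2}4-\frac{(\tau-y)^2}2,\qquad\frac{\tau^2}4+\frac{(y-\tau)^2}2.
\]
In each case $\Theta(y)\ge y^2/6$, so $\int\Theta(f)\ge1/6$. Since $|\varphi_\tau|$ is $1$-Lipschitz,
\[
|\Theta(y)-\Theta(y')|\le\tfrac12|y-y'|\big(|\varphi_\tau(y)|+|\varphi_\tau(y')|+|y-y'|\big).
\]
The Cauchy--Schwarz inequality, \eqref{eq:twolevel} and $\gamma\le2$ now give
\[
\frac12\iint\FM(\alpha,\beta)\big|\Theta(f(\alpha))-\Theta(f(\beta))\big|\,d\alpha\,d\beta
\le\sqrt{\frac{\En(f)}2}\,\|g\|+\frac{\En(f)}2\le\frac{4.3\,\varepsilon}{\sqrt\gamma}.
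\]
Let $U_s=\{\Theta(f)>s\}$. The left side equals $\int_0^\infty\big(\iint_{U_s\times U_s^c}\FM\big)ds$, while $\int_0^\infty|U_s|\,ds\ge1/6$. So some $U_s$ of positive measure has conductance at most $26\,\varepsilon/\sqrt\gamma$. It lies in $\{f>0\}$, so the sets obtained for different $i$ are disjoint.

(ii) Let $U_i=\{f_i>\tau_i/2\}$ and $\mathcal U=\{U_1,\dots,U_k\}$. Then $\|f_i-\tau_i\one_{U_i}\|=\|g_i\|<1$. Hence $|U_i|>0$, and the sine of the angle between $f_i$ and $\one_{U_i}$ is at most $\|g_i\|$. The operator $\FF-\FF_{\mathcal U}$ is a direct sum over the sets $\{f_i>0\}$, so
\[
\|\FE-\FF_{\mathcal U}\|_{\op}\le\sqrt{6\theta}+\max_i\|g_i\|\le4.2\sqrt\theta.
\]
Let $U_0$ be the complement of $U_1\cup\dots\cup U_k$. Since $\FE\one=\one$, we have $\one_{U_0}=(\FE-\FF_{\mathcal U})\one$, and so $|U_0|^{1/2}\le4.2\sqrt\theta$.

Divide $U_0$ among $U_1,\dots,U_k$ in proportion to their measures. This gives a partition $\mathcal P$ with $U_i\subset P_i$ and $|U_i|/|P_i|=1-|U_0|$. The sine of the angle between $\one_{U_i}$ and $\one_{P_i}$ is $|U_0|^{1/2}$. The same direct sum argument gives $\|\FF_{\mathcal U}-\FF_{\mathcal P}\|_{\op}\le4.2\sqrt\theta$, and (ii) follows.
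\end{proof}

\begin{corollary}[Finite Graphs]\label{cor:graph}
Consider an undirected graph on $N$ nodes with weights $w_{uv}\ge0$, degrees $d_u>0$ and normalized Laplacian eigenvalues $\mu_1\le\dots\le\mu_N$. If $1\le k<N$, $\mu_{k+1}>0$ and $\mu_{k+1}\ge1000\mu_k$, then there are $k$ disjoint nonempty node sets $U$ with
\[
\frac{\sum_{u\in U,\,v\notin U}w_{uv}}{\sum_{u\in U}d_u}\le\frac{26\,\mu_k}{\sqrt{\mu_{k+1}}}.
\]
\end{corollary}
\begin{proof}
Let $V=\sum_ud_u$. Give node $u$ the probability $d_u/V$, and set $\FM(u,v)=Vw_{uv}/(d_ud_v)$. This kernel is regular, and $\BI-\FM$ has the eigenvalues $\mu_j\in[0,2]$. Apply Proposition~\ref{prop:regular}(i) with $\varepsilon=\mu_k$ and $\gamma=\mu_{k+1}$.
\end{proof}

\section{Almost Idempotent Couplings}
\begin{theorem}[Stability of Idempotent Couplings]\label{thm:idem}
Let $\FM$ be a nonnegative graphon, and write $\delta=\delta(\FM)$ and $\Delta=\Delta(\FM)$. Then
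\begin{equation}\label{eq:stab}
\Delta\le51\sqrt\delta\qquad\text{and}\qquad\delta\le\Delta(1+\Delta).
\end{equation}
If $\delta\le1/2500$, there is $\FF\in\mathcal C$ with $\|\FM-\FF\|_{\op}\le4\sqrt\delta$. If in addition $\FM$ is regular, there is a finite partition $\mathcal P$ of $[0,1]$ with $\|\FM-\FF_{\mathcal P}\|_{\op}\le10\sqrt\delta$.
\end{theorem}
\begin{proof}
Every $\lambda\in\sigma(\FM)$ satisfies $|\lambda|\,|1-\lambda|\le\delta$. Suppose first that $\delta\le1/2500$. The larger of the two factors is at least $1/2$, so the smaller is at most $2\delta$. The larger is then at least $1-2\delta$, and so
\[
\operatorname{dist}(\lambda,\{0,1\})\le r\triangleq\frac{\delta}{1-2\delta}\le1.001\,\delta.
\]
Assumption (G) holds with $\rho=1+r$, $\varepsilon=2r$ and $\gamma=1$. The projection $\FE$ belongs to the eigenvalues near $1$, so $\|\FM-\FE\|_{\op}\le r$. Theorem~\ref{thm:gap} gives
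\[
\|\FM-\FF\|_{\op}\le r+\sqrt{12r}\le4\sqrt\delta.
\]
If $\FM$ is regular, (G) also holds with $\rho=1$, $\varepsilon=r$ and $\gamma=1-r$. Proposition~\ref{prop:regular}(ii) then gives the bound $r+9\sqrt{r/(1-r)}\le10\sqrt\delta$.

Suppose next that $\delta>1/2500$. Any $\lambda\in\sigma(\FM)$ with $|\lambda|>1$ satisfies $(|\lambda|-1)^2\le\delta$. Taking $\FF=0$ gives $\Delta\le1+\sqrt\delta\le51\sqrt\delta$.

Finally, each $\FF\in\mathcal C$ is self-adjoint with spectrum in $\{0,1\}$. Hence every $\lambda\in\sigma(\FM)$ is within $\Delta$ of $\{0,1\}$, which gives $\delta\le\Delta(1+\Delta)$.
\end{proof}

\section{Inverse Theorems for LQG Graphon Mean Field Games}
\subsection{Network-Free Strategies}
For $\lambda\in\BR$ consider the $n\times n$ forward-backward equations
\begin{equation}\label{eq:mode}
\begin{aligned}
\dot Z_\lambda&=(A_c+\lambda D)Z_\lambda-\lambda SY_\lambda,&Z_\lambda(0)&=I,\\
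\dot Y_\lambda&=-A_c^\top Y_\lambda+KZ_\lambda,&Y_\lambda(T)&=-Q_THZ_\lambda(T).
\end{aligned}
\end{equation}
The value $\lambda=1$ gives the classical mean field game.
\begin{description}
\item[\bf(H1)] For $\lambda=1$, the equations \eqref{eq:mode} have a unique solution $(Z,Y)$.
\end{description}
The strategies which \cite{GCH} derives for idempotent couplings are
\begin{equation}\label{eq:free}
\hat u_\alpha(t)=-R^{-1}B^\top\big(\Pi(t)x_\alpha(t)+Y(t)z_\alpha(0)\big).
\end{equation}
They can be played on any graphon. Their \emph{Nash gap} is
\[
\mathcal G(\FM)\triangleq\sup_{\|\bar x(0)\|\le1}\int_0^1\big(J_\alpha(\hat u_\alpha)-\min J_\alpha\big)d\alpha,
\]
where both costs are evaluated at the mean field generated by \eqref{eq:free}.

Let $W=DZ-SY$. Define $\tilde Z_\lambda$ and then $\tilde Y_\lambda$ by the linear equations
\[
\begin{aligned}
\dot{\tilde Z}_\lambda&=(A_c+\lambda D)\tilde Z_\lambda+W,&\tilde Z_\lambda(0)&=0,\\
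\dot{\tilde Y}_\lambda&=-A_c^\top\tilde Y_\lambda+K\tilde Z_\lambda,&\tilde Y_\lambda(T)&=-Q_TH\tilde Z_\lambda(T).
\end{aligned}
\]
The function $\kappa(\lambda)=\big\|\int_0^T\tilde Y_\lambda^\top S\tilde Y_\lambda\,dt\big\|_{\op}$ is continuous and depends only on the nodal parameters. Some nondegeneracy is needed, since for $D=H=0$ the network has no effect on the game.
\begin{description}
\item[\bf(H2)] $\kappa(\lambda)>0$ for all $\lambda\in[-1,1]$.
\end{description}

\begin{proposition}[Sufficient Conditions]\label{prop:suff}
If $H=I$, then \textup{(H1)} holds. Under \textup{(H1)}, suppose that $B(t)$ and $K(t)$ are invertible for a dense set of times, and that either $D\equiv0$ or $D(T)+S(T)Q_TH\ne0$. Then \textup{(H2)} holds.
\end{proposition}
\begin{proof}
In terms of $P=\Pi Z+Y$, the equations \eqref{eq:mode} with $\lambda=1$ read
\[
\dot Z=(A+D)Z-SP,\qquad\dot P=-A^\top P-Q(I-H)Z,\qquad P(T)=Q_T(I-H)Z(T).
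\]
For $H=I$ the backward equation has the unique solution $P=0$, which determines $Z$.

For the second assertion suppose $\kappa(\lambda)=0$. By invertibility and continuity, $\tilde Y_\lambda$, $\tilde Z_\lambda$ and $W$ vanish identically, in this order. Then $\dot Z=A_cZ$, so $Z(t)$ is invertible for all $t$. The equality $W(T)=0$ gives $D(T)+S(T)Q_TH=0$. By hypothesis we must then have $D\equiv0$. But in that case $SY\equiv0$, so $Y\equiv0$ and $KZ\equiv0$, a contradiction.
\end{proof}

The simulations in \cite{GCH} use a skew-symmetric $A$, $Q=I/2$ and $B=D=R=H=Q_T=I$. There $\Pi(t)$ is a scalar matrix exceeding $I/\sqrt2$, so Proposition~\ref{prop:suff} gives both assumptions.

\begin{theorem}[Inverse Theorem for the Nash Gap]\label{thm:nash}
Under \textup{(H1)}, every graphon satisfies
\begin{equation}\label{eq:gapformula}
\mathcal G(\FM)=\max_{\lambda\in\sigma(\FM)}(\lambda^2-\lambda)^2\kappa(\lambda).
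\end{equation}
If \textup{(H2)} also holds, there are constants $c,C>0$, depending only on the nodal parameters, such that every nonnegative graphon with $\|\FM\|_{\op}\le1$ satisfies
\begin{equation}\label{eq:twosided}
c\,\Delta(\FM)^4\le\mathcal G(\FM)\le C\,\Delta(\FM)^2.
\end{equation}
For such graphons, $\mathcal G(\FM)=0$ if and only if $\FM\in\mathcal C$.
\end{theorem}
\begin{proof}
Let $z$ solve \eqref{eq:z} with $s=Yz(0)$, and let $\tilde z=z-Zz(0)$. Since $z(0)=\FM\bar x(0)$, subtraction gives
\[
\dot{\tilde z}=(A_c+D\FM)\tilde z+W(\FM^2-\FM)\bar x(0),\qquad\tilde z(0)=0.
\]
By linearity, the solution of \eqref{eq:s} for the mean field $z$ is $Yz(0)+\tilde s$, where $\tilde s$ solves \eqref{eq:s} with $\tilde z$ in place of $z$. By \eqref{eq:square}, an agent at node $\alpha$ can gain exactly $\int_0^T\tilde s_\alpha^\top S\tilde s_\alpha\,dt$ by deviating.

Choose an orthonormal basis $\{e_\ell\}$ of $L^2[0,1]$ with $\FM e_\ell=\lambda_\ell e_\ell$, and write $\bar x(0)=\sum_\ell\xi_\ell e_\ell$ with $\xi_\ell\in\BR^n$. Then $\tilde s=\sum_\ell(\lambda_\ell^2-\lambda_\ell)\tilde Y_{\lambda_\ell}\xi_\ell e_\ell$. The average gain is therefore
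\[
\sum_\ell(\lambda_\ell^2-\lambda_\ell)^2\,\xi_\ell^\top\Big(\int_0^T\tilde Y_{\lambda_\ell}^\top S\tilde Y_{\lambda_\ell}\,dt\Big)\xi_\ell.
\]
Maximizing over $\sum_\ell|\xi_\ell|^2\le1$ gives \eqref{eq:gapformula}.

If $\|\FM\|_{\op}\le1$, it follows that
\begin{equation}\label{eq:defect}
\delta(\FM)^2\min_{[-1,1]}\kappa\le\mathcal G(\FM)\le\delta(\FM)^2\max_{[-1,1]}\kappa.
\end{equation}
In this case $\Delta\le1$, so \eqref{eq:stab} gives $\Delta^2/51^2\le\delta\le2\Delta$. This proves \eqref{eq:twosided}. The last assertion follows from \eqref{eq:defect} and the case $\delta=0$ of Theorem~\ref{thm:idem}.
\end{proof}

A small Nash gap also determines the form of the true equilibrium.

\begin{corollary}[Decomposition of the Equilibrium]
Assume \textup{(H1)} and \textup{(H2)}. There are $g_0,C>0$, depending only on the nodal parameters, with the following property. Let $\FM$ be nonnegative with $\|\FM\|_{\op}\le1$ and $\mathcal G(\FM)\le g_0$. Then \eqref{eq:s} and \eqref{eq:z} have a unique solution pair for every $\bar x(0)$. Moreover there is a separated family $f_1,\dots,f_k$, independent of $\bar x(0)$, such that
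\[
\sup_{t\in[0,T]}\Big\|z(t)-\sum_{i=1}^kf_i\,Z(t)\int_0^1f_i(\beta)\bar x_\beta(0)\,d\beta\Big\|\le C\,\mathcal G(\FM)^{1/4}\,\|\bar x(0)\|.
\]
\end{corollary}
\begin{proof}
The problem \eqref{eq:mode} is uniquely solvable exactly when a shooting determinant, which is analytic in $\lambda$, is nonzero. This is so at $\lambda=1$ by (H1), and at $\lambda=0$ because the forward equation decouples. Hence $(Z_\lambda,Y_\lambda)$ exists, is unique and is Lipschitz in $\lambda$, uniformly in $t$, on a compact neighborhood of $\{0,1\}$.

By \eqref{eq:defect}, this neighborhood contains $\sigma(\FM)$ if $g_0$ is small. Projecting \eqref{eq:s} and \eqref{eq:z} on the basis $\{e_\ell\}$ shows that their unique solution is $(z,s)=\sum_\ell\lambda_\ell(Z_{\lambda_\ell}\xi_\ell,Y_{\lambda_\ell}\xi_\ell)e_\ell$. Since $\|\lambda(Z_\lambda-Z)\|_{\op}\le C|\lambda|\,|\lambda-1|$, we obtain
\[
\|z(t)-Z(t)\FM\bar x(0)\|\le C\delta(\FM)\|\bar x(0)\|.
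\]
Decrease $g_0$ so that $\delta(\FM)\le1/2500$. Replace $\FM$ on the left by the graphon $\FF$ of Theorem~\ref{thm:idem}, and use \eqref{eq:defect} again.
\end{proof}

The sum in this corollary is the equilibrium mean field of $k$ games which do not interact, each governed by the classical equations.

\subsection{Efficiency of the Equilibrium}
A \emph{pure tracking game} is one with $D=0$ and $H=I$. The \emph{social cost} of a profile of controls is $\int_0^1J_\alpha\,d\alpha$, evaluated at the mean field generated by that profile. Let $\mathcal L(\FM)$ be the supremum, over $\|\bar x(0)\|\le1$, of the social cost of the equilibrium minus the minimal social cost. The inefficiency of classical linear quadratic mean field games is studied in \cite{CGT}. The computation below parallels the spectral analysis of a static opinion game in \cite{BKO}.

\begin{theorem}[Inverse Theorem for the Social Cost]\label{thm:social}
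Consider a pure tracking game with $B^\top\Pi\not\equiv0$. On every graphon with $\|\FM\|_{\op}\le1$ it has a unique equilibrium, and
\begin{equation}\label{eq:social}
c\,\delta(\FM)^2\le\mathcal L(\FM)\le C\,\delta(\FM)^2.
\end{equation}
If $\FM$ is also nonnegative, then $c\,\Delta(\FM)^4\le\mathcal L(\FM)\le C\,\Delta(\FM)^2$, and $\mathcal L(\FM)=0$ if and only if $\FM\in\mathcal C$. The constants $c,C>0$ depend only on the nodal parameters.
\end{theorem}
\begin{proof}
Each cost is the sum of a part involving the means $(\bar x,\bar u)$ and a part involving the fluctuations $(x-\bar x,u-\bar u)$. The second part depends neither on $\FM$ nor on the means. It is minimized by $u-\bar u=-R^{-1}B^\top\Pi(x-\bar x)$, which every best response satisfies. So only the means need to be compared.

Give $L^2([0,T];\BR^n)$ the norm weighted by $R$. At each node write
\[
y\triangleq\big(Q^{1/2}\bar x(\cdot),\,Q_T^{1/2}\bar x(T)\big)=\Phi\,\bar x(0)+\Gamma\bar u,
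\]
where $\Phi$ and $\Gamma$ are bounded linear maps into $L^2([0,T];\BR^n)\oplus\BR^n$ with its usual norm. Let $G=\Gamma\Gamma^*$. The mean part of the social cost is $\|(\BI-\FM)y\|^2+\|\bar u\|^2$, with norms integrated over the nodes. An individual agent takes $\FM y$ as given, so the equilibrium condition is $\bar u=-\Gamma^*(\BI-\FM)y$.

Fix an eigendirection with eigenvalue $\lambda$ and initial coefficient $\xi$, and put $a=1-\lambda\in[0,2]$. The equilibrium condition has the unique solution $y=(I+aG)^{-1}\Phi\xi$, $\bar u=-a\Gamma^*y$. These are bounded by a constant times $|\xi|$, uniformly in $a$, which proves existence and uniqueness. The equilibrium cost and the minimal cost in this direction are
\[
a^2\big\langle\Phi\xi,(I+G)(I+aG)^{-2}\Phi\xi\big\rangle
\qquad\text{and}\qquad
a^2\big\langle\Phi\xi,(I+a^2G)^{-1}\Phi\xi\big\rangle.
\]
Since $(I+G)(I+a^2G)-(I+aG)^2=(1-a)^2G$, their difference is
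\[
(\lambda^2-\lambda)^2\big\langle\Phi\xi,\,G(I+aG)^{-2}(I+a^2G)^{-1}\Phi\xi\big\rangle.
\]
The inner product lies between $(1+4\|G\|_{\op})^{-3}\|\Gamma^*\Phi\xi\|^2$ and $\|\Gamma^*\Phi\xi\|^2$.

If $\Gamma^*\Phi=0$, the zero control would be optimal for an isolated noiseless agent from every initial state. This would force $B^\top\Pi\equiv0$. Hence $\Gamma^*\Phi\ne0$, and summing over the eigendirections and maximizing gives \eqref{eq:social}. The remaining assertions follow from Theorem~\ref{thm:idem} as before.
\end{proof}

\subsection{Consensus within Communities}
Theorem~\ref{thm:gap} also applies to couplings which are far from idempotent. Weakly linked communities are known to produce two time scales \cite{SA,CK}. The next result goes in the opposite direction, uniformly in the number of communities.

\begin{corollary}[Two Time Scales]
Let $n=1$, $A=D=Q_T=0$ and $B=Q=R=H=1$. Let $\FM$ and $\mathcal P$ be as in Proposition~\ref{prop:regular}. For all $0\le t\le T$ the equilibrium satisfies
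\[
\|\bar x(t)-\FF_{\mathcal P}\bar x(0)\|\le\big(t\sqrt\varepsilon+2\exp(-t\sqrt\gamma)+9\sqrt\theta\big)\|\bar x(0)\|.
\]
\end{corollary}
\begin{proof}
The equilibrium means solve $\ddot{\bar x}=\BL\bar x$ with $\dot{\bar x}(T)=0$. Thus $\bar x(t)=m_t(\BL)\bar x(0)$, where
\[
m_t(\mu)=\frac{\cosh(\sqrt\mu\,(T-t))}{\cosh(\sqrt\mu\,T)},\qquad
1-t\sqrt\mu\le m_t(\mu)\le\min\{1,2\exp(-t\sqrt\mu)\}.
\]
By (G), $\|m_t(\BL)-\FE\|_{\op}\le t\sqrt\varepsilon+2\exp(-t\sqrt\gamma)$. Now apply Proposition~\ref{prop:regular}(ii).
\end{proof}

So for $\gamma^{-1/2}\ll t\ll\varepsilon^{-1/2}$, the nodal means are close in $L^2$ to the initial averages of their communities.

\section{Examples}
The examples show that the exponents in Theorems~\ref{thm:idem}--\ref{thm:social} and the limiting factor in Theorem~\ref{thm:gap} cannot be improved.

\subsection{Example 1: Two Overlapping Communities}
Let $0<p\le1/4$. Let $\chi$ equal $1$, $-1$ and $0$ on three intervals of lengths $(1-p)/2$, $(1-p)/2$ and $p$. The graphon $\FM_p(\alpha,\beta)=1+\chi(\alpha)\chi(\beta)$ is a regular block model with block matrix
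\[
\begin{bmatrix}2&0&1\\0&2&1\\1&1&1\end{bmatrix}.
\]
Its nonzero eigenvalues are $1$ and $1-p$, with eigenfunctions $\one$ and $\chi$. Hence $\delta(\FM_p)=p(1-p)$.

\begin{proposition}[Optimality of the Square Root]
$\Delta(\FM_p)\ge\sqrt p/6$.
\end{proposition}
\begin{proof}
Let $\FF\in\mathcal C$ and $d=\|\FM_p-\FF\|_{\op}$. Then $\|(\BI-\FF)\FM_p\|_{\op}\le d$. So $\one$ and $\chi$ are within $d$ and $d/\sqrt{1-p}$, respectively, of the range of $\FF$. This range is closed under taking absolute values, so $|\chi|$ is also within $d/\sqrt{1-p}$ of it.

The function $g=\one-|\chi|$ has $\|g\|=\sqrt p$ and $\FM_pg=p\one$. Therefore
\[
\sqrt p\le\|(\BI-\FF)g\|+\|\FF g\|\le d+\frac d{\sqrt{1-p}}+p+d\sqrt p\le3d+\frac{\sqrt p}2.\qedhere
\]
\end{proof}

By \eqref{eq:stab}, \eqref{eq:defect} and \eqref{eq:social}, both $\mathcal G(\FM_p)$ and $\mathcal L(\FM_p)$ are of exact order $\Delta(\FM_p)^4$ as $p\to0$, under the hypotheses of the respective theorems.

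\subsection{Example 2: A Weakened Mean Field Coupling}
Let $\FM\equiv1-p$ with $0<p\le1/2$. Then $\delta(\FM)=p(1-p)$. The constant graphon $1$ is at distance $p$, and the eigenvalue $1-p$ shows that no orthogonal projection is closer. Thus $\Delta(\FM)=p$, and $\mathcal G$ and $\mathcal L$ are of exact order $\Delta^2$.

\subsection{Example 3: Subdivided Complete Graphs}
Joining $k$ large populations in pairs by long chains of small ones gives the following result, which is proved in the Appendix.

\begin{proposition}[Optimality of the Factor Two]\label{prop:two}
For every $b<2$ there are an integer $k$ and nonnegative graphons satisfying \textup{(G)}, with $\dim\mathcal S=k$ and $\theta>0$ arbitrarily small, for which every separated family of size $k$ has a member of energy greater than $b\varepsilon$.
\end{proposition}

\section{Conclusion}
For nonnegative graphons of norm at most one, and for the nondegenerate games with zero offset considered here, agents can nearly ignore the network exactly when it is nearly a union of isolated rank-one communities. The estimates are uniform in the number of communities and their exponents are optimal. The numerical constants, apart from the limiting factor $2$, have not been optimized. Open directions include the smallest relative gap for which a bound independent of $k$ holds, an efficient algorithm to replace the KKM lemma, and the non-symmetric idempotent couplings also allowed in \cite{GCH}.

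\appendix[Proof of Proposition~\ref{prop:two}]
Choose integers $k,\ell\ge2$ with $b<2(1-1/k)\ell/(\ell+1)$. Replace each edge of the complete graph on $k$ \emph{branch} vertices by a path with $\ell$ edges. Partition $[0,1]$ into intervals $P_u$ indexed by the vertices. Each inner vertex receives the length $q$ and each branch vertex the length $p$, so that $p\to1/k$ as $q\to0$.

Let $\rho=q^{-2}$. On $P_u\times P_v$ let $\FM$ equal $(|P_u||P_v|)^{-1}$ if $u$ and $v$ are adjacent, $(\rho-\deg(u)/|P_u|)/|P_u|$ if $u=v$, and $0$ otherwise. For small $q$ this graphon is nonnegative with $\FM\one=\rho\one$, so $\|\FM\|_{\op}=\rho$. Let $x_u$ be the average of $f$ on $P_u$, and let $\bar f$ be the step function with these values. Then
\begin{equation}\label{eq:chain}
\En(f)=\sum_{\text{edges }uv}(x_u-x_v)^2+q^{-2}\|f-\bar f\|^2.
\end{equation}

The step functions whose values vary linearly along each path form a space of dimension $k$. On it $\En(f)\le\varepsilon\|f\|^2$ with $\varepsilon=k/(\ell p)$. The functions with $x_u=0$ at all branch vertices form a space of codimension $k$. On it $\En(f)\ge\gamma\|f\|^2$ with $\gamma=c_\ell/q$ for small $q$, where $c_\ell>0$ is the least Dirichlet eigenvalue of the path. By the min-max principle, (G) holds for small $q$, with $\dim\mathcal S=k$ and $\theta\to0$.

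Suppose that, along a sequence $q\to0$, there are separated families $f_1,\dots,f_k$ with energies at most $b\varepsilon$. Their averages at the branch vertices are bounded because $\|f_i\|=1$. By \eqref{eq:chain}, all their averages are then bounded, and $\|f_i-\bar f_i\|^2=O(q^2)$. Along a subsequence the averages of $f_i$ converge to a nonnegative vector $x^i$ with $\sum_{u\text{ branch}}(x_u^i)^2=k$.

For $i\ne j$ we have $f_if_j=0$. So the product of the averages of $f_i$ and $f_j$ on $P_u$ is at most $\|f_i-\bar f_i\|\,\|f_j-\bar f_j\|/|P_u|=O(q)$. The vectors $x^i$ therefore have disjoint supports. Each is nonzero at exactly one branch vertex, where it equals $\sqrt k$.

Consider the path joining the branch vertices of $x^i$ and $x^j$. Suppose that $x^i$ first vanishes after $a$ steps from its end, and $x^j$ after $a'$ steps from the other end. Disjointness gives $a+a'\le\ell+1$. By the Cauchy--Schwarz inequality, this path contributes at least $k/a+k/a'\ge4k/(\ell+1)$ to the sum of the limiting energies. Summing over the $k(k-1)/2$ paths and using $\varepsilon\to k^2/\ell$ gives
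\[
\frac{2k^2(k-1)}{\ell+1}\le\frac{b\,k^3}{\ell}.
\]
This contradicts the choice of $k$ and $\ell$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HCM} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\varepsilon$-Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
\bibitem{CH} P. E. Caines and M. Huang, ``Graphon mean field games and their equations,'' \emph{SIAM J. Control Optim.}, vol. 59, 2021.
\bibitem{GCH} S. Gao, P. E. Caines, and M. Huang, ``LQG graphon mean field games: Analysis via graphon invariant subspaces,'' arXiv:2004.00679.
\bibitem{GFC} S. Gao, R. Foguen Tchuendom, and P. E. Caines, ``Linear quadratic graphon field games,'' arXiv:2006.03964.
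\bibitem{ACL} A. Aurell, R. Carmona, and M. Lauri\`ere, ``Stochastic graphon games: II. The linear-quadratic case,'' arXiv:2105.12320.
\bibitem{XGHG} D. Xu, Z. Gou, N. Huang, and S. Gao, ``Linear-quadratic graphon mean field games with common noise,'' arXiv:2401.09030.
\bibitem{PZ} P. Plank and Y. Zhang, ``Policy optimization for continuous-time linear-quadratic graphon mean field games,'' arXiv:2506.05894.
\bibitem{ChH} T. Chen and M. Huang, ``Risk-sensitive linear-quadratic-Gaussian graphon mean-field games,'' arXiv:2604.23313.
\bibitem{Del} F. Delarue, ``Mean field games: A toy model on an Erd\"os-Renyi graph,'' \emph{ESAIM Proc. Surveys}, vol. 60, 2017.
\bibitem{LS} D. Lacker and A. Soret, ``A case study on stochastic games on large graphs in mean field and sparse regimes,'' \emph{Math. Oper. Res.}, vol. 47, 2022.
\bibitem{Doob} J. L. Doob, ``Topics in the theory of Markoff chains,'' \emph{Trans. Amer. Math. Soc.}, vol. 52, 1942.
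\bibitem{Flor} P. Flor, ``On groups of non-negative matrices,'' \emph{Compositio Math.}, vol. 21, 1969.
\bibitem{Dav} E. B. Davies, ``Metastable states of symmetric Markov semigroups,'' Part I, \emph{Proc. London Math. Soc.}, vol. 45, 1982; Part II, \emph{J. London Math. Soc.}, vol. 26, 1982.
\bibitem{LOT} J. R. Lee, S. Oveis Gharan, and L. Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities,'' \emph{J. ACM}, vol. 61, 2014.
\bibitem{KLLOT} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, ``Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap,'' in \emph{Proc. ACM STOC}, 2013.
\bibitem{PSZ} R. Peng, H. Sun, and L. Zanetti, ``Partitioning well-clustered graphs: Spectral clustering works!'' \emph{SIAM J. Comput.}, vol. 46, 2017.
\bibitem{MS} P. Macgregor and H. Sun, ``A tighter analysis of spectral clustering, and beyond,'' in \emph{Proc. ICML}, 2022.
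\bibitem{Kit} A. Kitaev, ``Almost-idempotent quantum channels and approximate $C^*$-algebras,'' arXiv:2405.02434.
\bibitem{Dor} L. E. Dor, ``On projections in $L_1$,'' \emph{Ann. of Math.}, vol. 102, 1975.
\bibitem{KKM} B. Knaster, C. Kuratowski, and S. Mazurkiewicz, ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.}, vol. 14, 1929.
\bibitem{CGT} R. Carmona, C. V. Graves, and Z. Tan, ``Price of anarchy for mean field games,'' \emph{ESAIM Proc. Surveys}, vol. 65, 2019.
\bibitem{BKO} D. Bindel, J. Kleinberg, and S. Oren, ``How bad is forming your own opinion?'' \emph{Games Econ. Behav.}, vol. 92, 2015.
\bibitem{SA} H. A. Simon and A. Ando, ``Aggregation of variables in dynamic systems,'' \emph{Econometrica}, vol. 29, 1961.
\bibitem{CK} J. H. Chow and P. V. Kokotovi\'c, ``Time scale modeling of sparse dynamic networks,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
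\end{thebibliography}
\end{document}
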